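# A Lower Bound and an Optimal Algorithm for Cross-Validated Bilevel Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning hyperparameters by $K$-fold cross-validation is a bilevel problem with $K$ inner problems built on the same $n$ samples. For a single training/validation split, $\mathcal O(n+n^{1/2}\varepsilon^{-1})$ oracle calls give an $\varepsilon$-stationary point. Treating the folds separately multiplies this cost by $K$. We determine how much of that factor is necessary. For Lipschitz losses under the standard smoothness assumptions, and $\varepsilon\lesssim n^{-1/2}$, the complexity is
$$\Theta\Big(\varepsilon^{-1}\big[n^{1/2}+\min\{(nK)^{1/2},\,K^{-1}\varepsilon^{-1/2}\}\big]\Big).$$
The upper bound comes from a single-loop method that updates one fold per iteration. The lower bound holds for all randomized algorithms. With one more Lipschitz derivative, as assumed in the analysis of SRBA, the method needs only $\mathcal O(n+n^{1/2}\varepsilon^{-1})$ calls for every $K$, including exact leave-one-out. If that derivative is only $\nu$-Hölder, this $K$-free rate is achievable if and only if $\nu\ge\frac12$.

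## 1 Introduction

Hyperparameter selection is a leading application of bilevel optimization (Pedregosa, 2016; Franceschi et al., 2018). Its complexity theory is mostly written for one split of the data, whereas the criterion used in practice is often cross-validation.

Partition $[n]$ into folds $I_1,\dots,I_K$ of equal size, with $2\le K\le n$. Give sample $i$ a validation loss $F_i$ and a training loss $G_i$, and set
$$F^k=\frac1{|I_k|}\sum_{j\in I_k}F_j,\qquad G^k=\frac1{n-|I_k|}\sum_{i\notin I_k}G_i .$$
The problem is
$$\min_{x\in\mathbb R^d}h(x)=\frac1K\sum_{k=1}^KF^k(z_k^*(x),x),\qquad z_k^*(x)=\arg\min_{z\in\mathbb R^p}G^k(z,x).\tag1$$
Leave-one-out is the case $K=n$. By the implicit function theorem,
$$\nabla h(x)=\frac1K\sum_{k=1}^K\big[\nabla_2F^k+\nabla^2_{21}G^k\,v_k^*(x)\big],\qquad v_k^*(x)=-[\nabla^2_{11}G^k]^{-1}\nabla_1F^k,\tag2$$
with all derivatives taken at $(z_k^*(x),x)$. This formula involves $K$ inner solutions, $K$ linear systems and $n(K-1)$ pairs made of a training sample and a fold.

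For a single split of $n$ samples, the algorithm SRBA of Dagréou et al. (2024) reaches $\mathbb E\|\nabla h\|^2\le\varepsilon$ in $\mathcal O(n+n^{1/2}\varepsilon^{-1})$ oracle calls. Its analysis uses one more derivative than is customary. Chu et al. (2024) obtained the same rate without that derivative.

One copy of either method per fold costs $Kn^{1/2}\varepsilon^{-1}$, which is $n^{3/2}\varepsilon^{-1}$ for leave-one-out. However, the training sets overlap more and more as $K$ grows. We ask how the complexity of (1) really depends on $K$. The extra derivative assumed for SRBA turns out to change the answer.

**Contributions.** Section 2 presents CVBA, a variance-reduced method for (1). Section 3 shows that it needs
$$\mathcal O\Big(n+\varepsilon^{-1}\big[n^{1/2}+K^{-\nu}\min\{(nK)^{1/2},K^{-1}\varepsilon^{-1/2}\}\big]\Big)\tag3$$
calls in expectation. Here $\nu\in[0,1]$ is the Hölder exponent of $\nabla^2F_j$ and $\nabla^3G_i$, so that $\nu=0$ is the standard smoothness and $\nu=1$ is that of SRBA. For $\nu\ge\frac12$, the bound does not depend on $K$.

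Section 4 proves that (3) is optimal for $\nu=0$, for all $n$, $K$ and $\varepsilon\lesssim n^{-1/2}$. It also proves that the threshold $\nu=\frac12$ is sharp.

| | Oracle calls | Smoothness |
|---|---|---|
| Full batch (Ji et al., 2021), per fold | $nK\varepsilon^{-1}$ | $\nu=0$ |
| SRBA (Dagréou et al., 2024), per fold | $Kn^{1/2}\varepsilon^{-1}$ | $\nu=1$ |
| SPABA (Chu et al., 2024), per fold | $Kn^{1/2}\varepsilon^{-1}$ | $\nu=0$ |
| BSVRB (Hu et al., 2023) | $K\varepsilon^{-3/2}$ | $\nu=0$ |
| **CVBA, and lower bound** | $\varepsilon^{-1}[n^{1/2}+\min\{(nK)^{1/2},K^{-1}\varepsilon^{-1/2}\}]$ | $\nu=0$ |
| **CVBA** | $n^{1/2}\varepsilon^{-1}$ | $\nu\ge\frac12$ |

*Table 1: Complexities for (1) when $\varepsilon\lesssim n^{-1/2}$. "Per fold" means the single-split guarantee multiplied by $K$.*

**Related work.** The bilevel form of cross-validation appears in Bennett et al. (2006) and Franceschi et al. (2018). One way to solve it is to treat the folds as unrelated tasks, as multi-block methods do (Hu et al., 2023).

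A second way uses stability: $z_k^*$ lies within $\mathcal O(1/K)$ of the full-data solution (Bousquet and Elisseeff, 2002). Approximate cross-validation replaces $z_k^*$ by an expansion around that solution (Beirami et al., 2017; Giordano et al., 2019; Wilson et al., 2020). The closest method to ours is that of Luo et al. (2023), which updates such approximations along the training iterations at a fixed hyperparameter. These expansions have a bias, of order $n^{-2}$ for leave-one-out. We also work around the full-data solution, but we target the exact criterion at any accuracy.

For one split, Dagréou et al. (2022) introduced the joint update of the inner, linear-system and outer variables that we build on. Our estimators are those of PAGE (Li et al., 2021), as in Chu et al. (2024). Zhou and Niu (2026) reach the single-split rate, up to logarithms, with gradients only and explicit condition numbers.

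On the side of lower bounds, Dagréou et al. (2024) embed a single-level finite sum in the outer function. Peng et al. (2026) prove $\Omega(n^{1/2}\varepsilon^{-1})$ for individually smooth sums and all randomized algorithms. Neither bound involves folds, and we know of no earlier lower bound for (1) that does.

**Notation.** We write $\nabla_1,\nabla_2$ for the gradients in $z$ and $x$, and use Euclidean and operator norms. The full-data means are $F=\frac1n\sum_jF_j$ and $G=\frac1n\sum_iG_i$. The fold containing $j$ is $k(j)$. We set $\tau=1/(K-1)$, so that $1/K\le\tau\le2/K$.

The numbers $0<\mu<L$ and $\Delta>0$ are fixed, and $R=L/\mu$. The constants $C,c>0$, and those in $\mathcal O,\Omega,\Theta$, depend only on $(L,\mu,\Delta)$ and may change between lines.

## 2 CVBA: an Optimal Algorithm for Cross-Validated Bilevel Problems

The proofs for Sections 2 and 3 are in Appendix A.

### 2.1 Assumptions

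**Assumption 2.1.** Each $F_j$ has an $L$-Lipschitz gradient, and $\|\nabla_1F_j\|\le L$.

**Assumption 2.2.** Each $G_i$ is $\mu$-strongly convex in $z$, and both $\nabla G_i$ and $\nabla^2G_i$ are $L$-Lipschitz. Moreover, $\|\nabla_1G_i-\nabla_1G_j\|\le L$ for all $i,j$.

Only the last condition is specific to cross-validation. If the training loss is the validation loss plus a regularizer shared by all samples, it follows from Assumption 2.1 after doubling $L$. Remark B.3 shows that it cannot be dropped.

**Assumption 2.3 (order $\nu$).** If $\nu\in(0,1]$, then $\nabla^2F_j$ and $\nabla^3G_i$ exist and are $\nu$-Hölder with constant $L$. If $\nu=0$, nothing is required.

Let $\mathcal C_\nu$ be the class of problems, in arbitrary dimensions $p$ and $d$, that satisfy these assumptions together with $h(0)-\inf h\le\Delta$ and $\|\nabla_1G(0,0)\|\le L$. Sections 2 and 3 concern a problem in $\mathcal C_\nu$.

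### 2.2 Hypergradient Approximation

The inner solutions are close to one another. The vectors $v_k^*$ need not be, because the validation sets are disjoint. However, the matrices that multiply them in (2) differ by $\mathcal O(\tau)$. So their mean enters (2) with weight one, and their deviations enter with weight $\tau$. We therefore track
$$z^*(x)=\arg\min_zG(z,x),\qquad v^*=\frac1K\sum_kv_k^*,\qquad s_k^*=(w_k^*,y_k^*)=(z_k^*-z^*,\ \tau v_k^*).$$

The state of the algorithm is $\mathbf u=(z,v,x,s_1,\dots,s_K)$, with $s_k=(w_k,y_k)$. Its target is
$$\mathbf u^*(x)=(z^*(x),v^*(x),x,s_1^*(x),\dots,s_K^*(x)).$$
A state is *admissible* if $\|v\|\le R$ and $\|w_k\|,\|y_k\|\le\tau R$ for all $k$.

**Proposition 2.4.** *The state $\mathbf u^*(x)$ is admissible. The maps $z^*$, $v^*$ and $\nabla h$ are $C$-Lipschitz, and each $s_k^*$ is $C\tau$-Lipschitz.*

The fold targets thus move $K$ times more slowly than $x$. This will let us update each fold only once every $K$ iterations.

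The sampling noise of a fold must be equally small. For this, put $G_{ij}=G_i+\tau(G_i-G_j)$. The mean of $G_{ij}$ over $(i,j)\in[n]\times I_k$ is exactly $G^k$. Let $M_i$ be the matrix that stacks $\nabla^2_{11}G_i$ over $\nabla^2_{21}G_i$, and define $M_{ij}$ from $G_{ij}$ in the same way. With $(w,y)=s_{k(j)}$, the sampled directions are
$$
\begin{aligned}
D_{z,ij}(\mathbf u)&=\nabla_1G_i(z,x),\\
(D_{v,ij},D_{x,ij})(\mathbf u)&=M_i(z,x)v+\nabla F_j(z,x),\\
B_{w,ij}(\mathbf u)&=\nabla_1G_{ij}(z+w,x)-\nabla_1G_i(z,x),\\
B_{y,ij}(\mathbf u)&=\nabla^2_{11}G_{ij}(z+w,x)\,y+\tau\nabla_1F_j(z+w,x),\\
(Q_{v,ij},Q_{x,ij})(\mathbf u)&=\tau^{-1}[M_{ij}(z+w,x)-M_i(z,x)]\,y+\nabla F_j(z+w,x)-\nabla F_j(z,x).
\end{aligned}
$$
Let $D$ and $Q$ be the means over $(i,j)\in[n]^2$, and let $B^k$ be the mean over $[n]\times I_k$. The directions $D$ are those of SRBA on the full data. The direction $B^k$ drives the variables of fold $k$. The correction $Q$ turns the full-data hypergradient into the cross-validated one.

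**Proposition 2.5.** *At the state $\mathbf u^*(x)$, we have $D_z=0$, $B^k=0$ for all $k$, $D_v+Q_v=0$ and $D_x+Q_x=\nabla h(x)$.*

**Proposition 2.6.** *Let $\mathbf u,\mathbf u'$ be admissible and $k=k(j)$. Then $\|B_{ij}(\mathbf u)\|+\|Q_{ij}(\mathbf u)\|\le C\tau$, and*
$$
\begin{aligned}
\|D_{ij}(\mathbf u)-D_{ij}(\mathbf u')\|&\le C\|(z,v,x)-(z',v',x')\|,\\
\|B_{ij}(\mathbf u)-B_{ij}(\mathbf u')\|&\le C\tau\|(z,x)-(z',x')\|+C\|s_k-s_k'\|,\\
\|Q_{ij}(\mathbf u)-Q_{ij}(\mathbf u')\|&\le C\tau^\nu\|(z,x)-(z',x')\|+C\|s_k-s_k'\|.
\end{aligned}
$$

The factor $\tau^\nu$ is the only place where Assumption 2.3 is used.

### 2.3 CVBA: Cross-Validation Bilevel Algorithm

Let $\Phi$ be one of $D,B^k,Q$, and let $\hat\Phi$ estimate $\Phi(\mathbf u')$. To *transport* this estimate to a new state $\mathbf u$, we use the PAGE rule. With probability $\pi$, we restart from a new evaluation at $\mathbf u$. Otherwise, we add to $\hat\Phi$ the mean of $\Phi_{ij}(\mathbf u)-\Phi_{ij}(\mathbf u')$ over $b$ fresh independent pairs, uniform on the index set of $\Phi$.

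Fix $\beta\ge1$. For $D$ and $B^k$, restarts are exact, $\pi=n^{-1/2}$ and $b=\lceil\beta n^{1/2}\rceil$. For $Q$, we set
$$\theta=K^{-\min\{\nu,1/2\}},\quad N_Q=\min\Big\{nK,\Big\lceil\frac{\beta}{K^2\varepsilon}\Big\rceil\Big\},\quad \pi_Q=\theta N_Q^{-1/2},\quad b_Q=\lceil\beta\theta N_Q^{1/2}\rceil .$$
A restart of $Q$ is exact if $N_Q=nK$. Otherwise it averages $N_Q$ fresh samples.

> **Algorithm 1 (CVBA).** Set $\mathbf u^0=0$, $\hat D^0=D(\mathbf u^0)$ and $\hat Q^0=0$. For $t=0,\dots,T-1$:
>
> 1. Select the fold $k=k_t=1+(t\bmod K)$.
> 2. If $t\ge1$, obtain $\hat D^t,\hat Q^t$ by transporting $\hat D^{t-1},\hat Q^{t-1}$ from $\mathbf u^{t-1}$ to $\mathbf u^t$.
> 3. If $t<K$, let $\hat B^t$ be the mean of $B_{ij}(\mathbf u^t)$ over $b$ fresh pairs in $[n]\times I_k$. Otherwise, obtain it by transporting $\hat B^{t-K}$ from $\mathbf u^{t-K}$ to $\mathbf u^t$.
> 4. Leave the other folds unchanged, and update
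> $$z\leftarrow z-\tfrac1L\hat D_z^t,\quad v\leftarrow v-\tfrac1L(\hat D^t_v+\hat Q^t_v),\quad x\leftarrow x-\gamma(\hat D^t_x+\hat Q^t_x),\quad s_k\leftarrow s_k-\tfrac1L\hat B^t.$$
> 5. Project $v,w_k,y_k$ on their balls to obtain the admissible state $\mathbf u^{t+1}$.
>
> Return a point drawn uniformly from $x^0,\dots,x^{T-1}$.

Each fold only has to remember its estimate and the values of $(z,x,s_k)$ at its last visit. The memory is therefore $\mathcal O(K(p+d))$.

## 3 Theoretical Analysis of CVBA

**Definition 3.1.** A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla h(\hat x)\|^2\le\varepsilon$.

We use the oracle of Dagréou et al. (2024). On input $(i,j,z,v,x)$, it returns
$$[\nabla F_j(z,x),\ \nabla G_i(z,x),\ \nabla^2_{11}G_i(z,x)v,\ \nabla^2_{21}G_i(z,x)v].\tag4$$

### 3.1 Mean Squared Error of the Estimates

The estimation error at time $t$ is
$$\eta^t=\|\hat D^t-D(\mathbf u^t)\|+\|\hat B^t-B^{k_t}(\mathbf u^t)\|+\|\hat Q^t-Q(\mathbf u^t)\|.$$
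We compare the following sums over $0\le t<T$:
$$
\begin{aligned}
\mathcal N&=\textstyle\sum_t\mathbb E(\eta^t)^2,&\mathcal U&=\textstyle\sum_t\mathbb E\|\mathbf u^{t+1}-\mathbf u^t\|^2,\\
\mathcal X&=\textstyle\sum_t\mathbb E\|x^{t+1}-x^t\|^2,\qquad&\mathcal H&=\textstyle\sum_t\mathbb E\|\hat D_x^t+\hat Q_x^t-\nabla h(x^t)\|^2 .
\end{aligned}
$$
They are finite, because the algorithm has finitely many possible trajectories. In the next three statements, the constants do not depend on $\beta$ or $\gamma$.

**Proposition 3.2.** *It holds that $\mathcal N\le C+C(\mathcal U+T\varepsilon)/\beta$.*

### 3.2 Fundamental Lemmas

The first lemma shows that visiting the folds one at a time loses no factor of $K$.

**Lemma 3.3 (Tracking).** *It holds that $\mathcal U+\mathcal H\le C(1+\mathcal N+\mathcal X)$.*

**Lemma 3.4 (Descent).** *Let $L_h\le C$ be the Lipschitz bound on $\nabla h$ from Proposition 2.4. If $\gamma\le1/(2L_h)$, then*
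$$\sum_{t<T}\mathbb E\|\nabla h(x^t)\|^2\le\frac{2\Delta}\gamma-\frac{\mathcal X}{2\gamma^2}+\mathcal H .$$

### 3.3 Complexity Analysis of CVBA

**Theorem 1.** *There are $\beta$ and $\gamma$, depending only on $(L,\mu,\Delta)$, such that on $\mathcal C_\nu$*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla h(x^t)\|^2\le\frac CT+\frac\varepsilon2 .$$

**Corollary 3.5.** *For $\varepsilon\le1$, CVBA finds an $\varepsilon$-stationary point of (1) with the expected number of oracle calls given in (3). If $\nu\ge\frac12$, this number is $\mathcal O(n+n^{1/2}\varepsilon^{-1})$ for every $K$.*

For leave-one-out with $\nu\ge\frac12$, an iteration costs $\mathcal O(n^{1/2})$ calls on average. By comparison, a direct evaluation of (2) takes order $n^2$ calls even when all the $z_k^*$ and $v_k^*$ are given.

## 4 Lower Bound for Cross-Validated Bilevel ERM

**Function and algorithm classes.** We keep the classes $\mathcal C_\nu$ and impose no span condition on the algorithm.

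**Definition 4.1.** A randomized algorithm chooses its queries to (4), its stopping time and its output as measurable functions of a random seed and the previous answers. Consider the algorithms that return an $\varepsilon$-stationary point on every problem of $\mathcal C_\nu$ with $n$ samples and $K$ folds. The complexity $\mathfrak C_\nu(n,K,\varepsilon)$ is the infimum of their worst-case expected numbers of calls.

**Main theorem.** The next result matches Corollary 3.5.

**Theorem 2.** *There is $c_1\in(0,1]$, depending only on $(L,\mu,\Delta)$, such that the following hold for all $n$ and $K$.*

*(a) For every $\varepsilon\le c_1n^{-1/2}$,*
$$\mathfrak C_0(n,K,\varepsilon)=\Theta\Big(\varepsilon^{-1}\big[n^{1/2}+\min\{(nK)^{1/2},K^{-1}\varepsilon^{-1/2}\}\big]\Big).$$

*(b) For every $\nu\in[0,1]$,*
$$\sup_{0<\varepsilon\le n^{-1/2}}\varepsilon\,\mathfrak C_\nu(n,K,\varepsilon)=\Theta\big(n^{1/2}K^{\max\{0,\,1/2-\nu\}}\big).$$

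By (b), the rate of SRBA extends to cross-validation uniformly in $K$ exactly when $\nu\ge\frac12$.

By (a), the price of $K$ folds under standard smoothness is $K^{1/2}$ at high accuracy. At a given accuracy, the complexity is not monotone in $K$. For example, at $\varepsilon=n^{-3}$, two-fold and leave-one-out cross-validation both cost $\Theta(n^{1/2}\varepsilon^{-1})$, while $K=n^{2/3}$ costs $n^{1/3}$ times more.

The proof is in Appendix B. We place the $K$ inner solutions in disjoint balls of radius $\mathcal O(1/K)$. Each $G_i$ stores one component of a hard finite sum in the ball of each fold that trains on sample $i$. A query sees at most one ball, so $n$ samples behave like $n(K-1)$ components. The smoothness assumptions limit the size of what a ball can store. We therefore need a hard finite sum whose components, apart from a common term, stay bounded however long the sum takes to optimize.

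## 5 Conclusion

We have determined the oracle complexity of tuning by $K$-fold cross-validation under standard smoothness, jointly in $n$, $K$ and $\varepsilon$. Half an additional derivative is necessary and sufficient for the rate $n^{1/2}\varepsilon^{-1}$ to hold for all $K$.

Some questions remain. For $\nu>0$, we found the best coefficient of $\varepsilon^{-1}$, but not the complexity at each accuracy. When $\nu=1$, accelerated full-batch methods have a smaller exponent in $\varepsilon^{-1}$ (Chen et al., 2025), at the price of a factor $nK$. We have not tracked the condition number. Finally, our hard instances let $x$ enter the individual losses, so the lower bound does not cover the subclass in which $x$ enters only a shared regularizer.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
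- A. Beirami, M. Razaviyayn, S. Shahrampour, V. Tarokh. On optimal generalizability in parametric learning. *NeurIPS*, 2017.
- K. Bennett, J. Hu, X. Ji, G. Kunapuli, J.-S. Pang. Model selection via bilevel optimization. *IJCNN*, 2006.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.
- T. Chu, D. Xu, W. Yao, J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. *ICML*, 2024.
- M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.
- M. Dagréou, T. Moreau, S. Vaiter, P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. *AISTATS*, 2024.
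- L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.
- R. Giordano, W. Stephenson, R. Liu, M. Jordan, T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.
- Q. Hu, Z.-H. Qiu, Z. Guo, L. Zhang, T. Yang. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. *ICML*, 2023.
- K. Ji, J. Yang, Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.
- J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- Y. Luo, Z. Ren, R. F. Barber. Iterative approximate cross-validation. arXiv:2303.02732, 2023.
- F. Pedregosa. Hyperparameter optimization with approximate gradient. *ICML*, 2016.
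- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- A. Wilson, M. Kasy, L. Mackey. Approximate cross-validation: Guarantees for model assessment and selection. *AISTATS*, 2020.
- Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.

## Appendix A. Convergence analysis of CVBA

### A.1 Proof of Proposition 2.4

Let $\bar G_k$ be the mean of the $G_j$ over $I_k$, so that $G^k=G+\tau(G-\bar G_k)$. Assumption 2.2 gives $\|\nabla_1G^k(z^*(x),x)\|\le\tau L$. Hence $\|w_k^*\|\le\tau R$ by strong convexity. Also $\|v_k^*\|\le R$ by (2). This proves admissibility.

The Jacobian of $z_k^*$ is $-[\nabla_{11}^2G^k]^{-1}\nabla^2_{12}G^k$, evaluated at $(z_k^*(x),x)$, and has norm at most $R$. The same holds for $z^*$ with $G$ in place of $G^k$. Inversion is $\mu^{-2}$-Lipschitz on symmetric matrices $\succeq\mu I$, and products of bounded Lipschitz maps are Lipschitz. So (2) shows that $v_k^*$ and $\nabla h$ are $C$-Lipschitz. This gives the claims for $v^*$ and $y_k^*$.

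Finally,
$$\|\nabla^2G^k(z_k^*,x)-\nabla^2G(z^*,x)\|\le L\tau R+2L\tau .$$
The Jacobians of $z_k^*$ and $z^*$ therefore differ by at most $C\tau$, so $w_k^*$ is $C\tau$-Lipschitz. ∎

### A.2 Proof of Proposition 2.5

The identities $D_z=0$ and $B^k=0$ are the equations that define $z^*$, $z_k^*$ and $v_k^*$. Define $M$ and $M^k$ from $G$ and $G^k$ as in Section 2.2. At $\mathbf u^*(x)$,
$$Q=\frac1K\sum_k\big[M^k(z_k^*,x)v_k^*+\nabla F^k(z_k^*,x)\big]-M(z^*,x)v^*-\nabla F(z^*,x).$$
The average equals $(0,\nabla h(x))$ by (2), and the remaining terms equal $-(D_v,D_x)$. ∎

### A.3 Proof of Proposition 2.6

The bound on $D_{ij}$ follows from $\|v\|\le R$. The matrix $\nabla^2G_{ij}$ is bounded by $3L$ and is $3L$-Lipschitz. Together with $\|y\|\le\tau R$ and Assumption 2.1, this gives both bounds for $B_{y,ij}$.

For an $L$-Lipschitz map $\varphi$ and $\|w\|\le\tau R$, let $\delta_w\varphi(z,x)=\varphi(z+w,x)-\varphi(z,x)$. This difference is bounded by $L\tau R$. It is $L$-Lipschitz in $w$ and $2L$-Lipschitz in $(z,x)$. If the derivative of $\varphi$ is $\alpha$-Hölder with constant $L$, the last constant improves to $L(\tau R)^\alpha$.

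We have
$$B_{w,ij}=\delta_w\nabla_1G_i+\tau(\nabla_1G_i-\nabla_1G_j)(z+w,x).$$
Its bounds follow from the case $\alpha=1$ and Assumption 2.2. Likewise,
$$Q_{ij}=P\,\frac y\tau+\delta_w\nabla F_j,\qquad P=\delta_wM_i+\tau(M_i-M_j)(z+w,x).$$
Both $P$ and $\delta_w\nabla F_j$ are bounded by $C\tau$, are $C$-Lipschitz in $w$, and are $C\tau^\nu$-Lipschitz in $(z,x)$. We conclude using $\|y/\tau\|\le R$ and $\|P/\tau\|\le C$. ∎

### A.4 Proof of Proposition 3.2

Consider one estimator. Let $a_r$ be its mean squared error after $r$ transports, and let $\varsigma^2$ bound the mean squared error of a restart. Let $d_r$ be the second moment of one sampled difference in the $r$-th transport.

The samples are drawn after both states are fixed, so their centered contribution is conditionally orthogonal to the previous error. Hence $a_r\le(1-\pi)a_{r-1}+\pi\varsigma^2+d_r/b$. Summing gives
$$\sum_ra_r\le\frac{a_0}\pi+T\varsigma^2+\frac1{\pi b}\sum_rd_r.\tag5$$

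**Direction $D$.** Here $a_0=\varsigma=0$ and $\pi b\ge\beta$. Proposition 2.6 gives $\sum_rd_r\le C\mathcal U$.

**Directions $B^k$.** Here $\varsigma=0$ and $a_0\le C\tau^2/b$. The initial terms of all the folds thus contribute at most $CK\tau^2/\beta\le C$.

Between two visits to a fold, its variables change once. So for $j\in I_{k_t}$ and $t\ge K$, Proposition 2.6 and the Cauchy–Schwarz inequality give
$$\|B_{ij}(\mathbf u^t)-B_{ij}(\mathbf u^{t-K})\|^2\le C\tau^2K\sum_{r=t-K}^{t-1}\|\mathbf u^{r+1}-\mathbf u^r\|^2+C\|\mathbf u^{t-K+1}-\mathbf u^{t-K}\|^2 .$$
When we sum over $t$, each $r$ occurs at most $K$ times. Since $\tau K\le2$, the $d_r$ of all the folds add up to at most $C\mathcal U$.

**Direction $Q$.** Since $s_k^0=0$ for all $k$, we have $Q(\mathbf u^0)=0$ and $a_0=0$. A restart is either exact or has $\varsigma^2\le C\tau^2/N_Q\le C\varepsilon/\beta$.

A uniform index $j$ belongs to the fold just updated with probability $1/K$. Therefore
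$$\sum_rd_r\le C(\tau^{2\nu}+K^{-1})\,\mathcal U\le C\theta^2\mathcal U,$$
while $\pi_Qb_Q\ge\beta\theta^2$. Adding the bounds (5) over all the estimators proves the claim. ∎

### A.5 Proof of Lemma 3.3

Put $\varkappa=\mu/L$. We use two elementary facts.

First, let $\Psi$ be $\mu$-strongly convex and $L$-smooth. Suppose that its global minimizer $a^*$ lies in a closed convex set with projection $\Pi$. Then, for any $a$ and $g$,
$$\|\Pi(a-g/L)-a^*\|\le(1-\varkappa)\|a-a^*\|+\|g-\nabla\Psi(a)\|/L.\tag6$$

Second, if nonnegative numbers satisfy $a_{r+1}\le(1-\varkappa/2)a_r+d_r$, then
$$\sum_{r\le m}a_r^2\le C\Big(a_0^2+\sum_{r<m}d_r^2\Big).\tag7$$
Indeed, convexity of the square gives $a_{r+1}^2\le(1-\varkappa/2)a_r^2+2d_r^2/\varkappa$.

We argue along a fixed trajectory. Set $\ell^t=\|x^{t+1}-x^t\|$ and $S=1+\sum_{t<T}[(\eta^t)^2+(\ell^t)^2]$.

**The variable $z$.** Let $e_z^t=\|z^t-z^*(x^t)\|$, so that $e_z^0\le R$. By (6) and Proposition 2.4,
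$$e_z^{t+1}\le(1-\varkappa)e_z^t+C(\eta^t+\ell^t).$$
Thus $\sum_{t\le T}(e_z^t)^2\le CS$ by (7).

**The fold variables.** Fix $t$, and write $k=k_t$ and $x=x^t$. If $z$ is replaced by $z^*(x)$, then $B_w^k$ is the gradient of $w\mapsto G^k(z^*(x)+w,x)$, whose minimizer is $w_k^*(x)$. If $w_k$ is also replaced by $w_k^*(x)$, then $B^k_y$ is the gradient of a quadratic in $y$ with Hessian $\nabla_{11}^2G^k(z_k^*(x),x)$ and minimizer $y_k^*(x)$.

By (6) and Proposition 2.6, there is a constant $C_1$ such that
$$
\begin{aligned}
\|w_k^{t+1}-w_k^*(x)\|&\le(1-\varkappa)\|w_k^t-w_k^*(x)\|+C_1(\eta^t+e_z^t),\\
\|y_k^{t+1}-y_k^*(x)\|&\le(1-\varkappa)\|y_k^t-y_k^*(x)\|+C_1\big(\eta^t+e_z^t+\|w_k^t-w_k^*(x)\|\big).
\end{aligned}
$$
For all $k$ and $t$, define
$$e_k^t=\|w_k^t-w_k^*(x^t)\|+\frac{\varkappa}{2C_1}\|y_k^t-y_k^*(x^t)\|,\qquad g^t=\eta^t+e_z^t+\tau\sum_{t\le r<\min\{t+K,T\}}\ell^r .$$
After its update, fold $k_t$ stays fixed until its next visit, and its target is $C\tau$-Lipschitz. Hence
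$$e_{k_t}^{t'}\le(1-\varkappa/2)\,e_{k_t}^t+Cg^t\qquad\text{for }t<t'\le\min\{t+K,T\}.\tag8$$
The Cauchy–Schwarz inequality and $\tau K\le2$ give $\sum_{t<T}(g^t)^2\le CS$.

Admissibility gives $e_k^t\le C\tau$ at all times, in particular up to the first visit to fold $k$. Apply (7) and (8) along the visits to each fold, then sum over the folds:
$$\sum_{t<T}(e_{k_t}^t)^2\le CK\tau^2+C\sum_{t<T}(g^t)^2\le CS.$$
Now let $\bar e^t=\frac1K\sum_ke_k^t$. Each instance of (8) covers at most $K$ times $t'$, and each fold has at most $K$ times up to its first visit. Therefore
$$\sum_{t<T}(\bar e^t)^2\le\frac1K\sum_k\sum_{t<T}(e_k^t)^2\le CK\tau^2+C\sum_{t<T}\big[(e_{k_t}^t)^2+(g^t)^2\big]\le CS.$$

**The variable $v$.** Let $e_v^t=\|v^t-v^*(x^t)\|$, so that $e_v^0\le R$. Suppose that $z$ and all the $s_k$ are replaced by their targets. By Proposition 2.5, we then have
$$D_v+Q_v=\nabla^2_{11}G(z^*(x),x)\,(v-v^*(x)).$$
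So (6) and Propositions 2.4 and 2.6 yield
$$e_v^{t+1}\le(1-\varkappa)e_v^t+C(\eta^t+e_z^t+\bar e^t+\ell^t).$$
By (7), $\sum_{t\le T}(e_v^t)^2\le CS$.

**Conclusion.** Propositions 2.5 and 2.6 give
$$\|\hat D_x^t+\hat Q_x^t-\nabla h(x^t)\|\le C(\eta^t+e_z^t+e_v^t+\bar e^t).$$
Only one fold changes at time $t$. So the triangle inequality and (8) give
$$\|\mathbf u^{t+1}-\mathbf u^t\|\le C(e_z^t+e_z^{t+1}+e_v^t+e_v^{t+1}+e_{k_t}^t+g^t+\ell^t).$$
Square both inequalities, sum over $t$ and take expectations. ∎

### A.6 Proofs of Lemma 3.4, Theorem 1 and Corollary 3.5

Write $g=\hat D_x^t+\hat Q_x^t$. Smoothness and the polarization identity give
$$h(x^{t+1})\le h(x^t)-\frac\gamma2\|\nabla h(x^t)\|^2-\frac\gamma2(1-L_h\gamma)\|g\|^2+\frac\gamma2\|g-\nabla h(x^t)\|^2 .$$
Summing over $t$ and taking expectations proves Lemma 3.4.

Proposition 3.2 and Lemma 3.3 give $\mathcal N\le C+C(1+\mathcal N+\mathcal X+T\varepsilon)/\beta$. For $\beta\ge2C$, the term in $\mathcal N$ on the right can be absorbed. A second use of Lemma 3.3 gives
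$$\mathcal H\le C_2(1+\mathcal X+T\varepsilon/\beta),$$
with $C_2$ independent of $\beta$ and $\gamma$. Take also $\beta\ge2C_2$, and set $\gamma=\min\{(2L_h)^{-1},(2C_2)^{-1/2}\}$. Lemma 3.4 then proves Theorem 1.

For the corollary, take $T=\lceil2C/\varepsilon\rceil$ with the constant of Theorem 1. A sampled direction costs $\mathcal O(1)$ calls. Within a fold, it is the sum of a term indexed by $i$ and a term indexed by $j$. So an exact evaluation costs $\mathcal O(n)$ for $D$ and $B^k$, and $\mathcal O(nK)$ for $Q$.

The initialization costs $\mathcal O(n)$. The expected cost of an iteration is
$$\mathcal O(b+\pi n+b_Q+\pi_QN_Q)=\mathcal O(n^{1/2}+\theta N_Q^{1/2}).$$
If $\nu\le\frac12$, then $\theta=K^{-\nu}$. If $\nu\ge\frac12$, then $\theta N_Q^{1/2}\le n^{1/2}$. Both cases give (3). ∎

## Appendix B. Lower bound (proof of Theorem 2)

### B.1 Preliminary results

We first build a hard finite sum. From Peng et al. (2026) we take the idea of spreading each hidden direction over all the components, behind a radial map and a flat gate. Their construction builds on Carmon et al. (2020). To keep the components bounded, we switch them off away from the current stage. The switch is a smooth indicator in the spirit of Arjevani et al. (2023).

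**Lemma B.1.** *For all integers $N,J\ge1$, there is a random family of $C^\infty$ functions $f,r_1,\dots,r_N$ on some $\mathbb R^d$, with finitely many possible values, that has the following properties. Write $H=f+N^{-1/2}\sum_ar_a$.*

1. *The derivatives of orders $0$ to $4$ of each $r_a$, and those of orders $2$ and $3$ of $f$, are bounded by a universal constant.*
2. *$H(0)-\inf H\le CJ$, with $C$ universal.*
3. *Let a query $(x,a)$ return the values and all derivatives of $f$ and $r_a$ at $x$. Any algorithm that makes at most $NJ/4096$ queries in expectation has an output $\hat x$ with $\mathbb E\|\nabla H(\hat x)\|^2\ge1/50$.*

*Proof.* **Construction.** Fix a $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. Define
$$\phi(q)=\Gamma\big((16q-1)/4\big),\qquad\psi(q)=\Gamma(16q-2),\qquad\alpha(q)=\Gamma(16q-3).$$
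All three vanish for $q\le1/16$.

Set $n_0=\lceil N/1024\rceil$ and $m=4096\,n_0J^2$. Write $x=(x_1,\dots,x_J)$, where each $x_t\in\mathbb R^{Nm}$ consists of $N$ blocks of size $m$. For $t\in[J]$ and $a\in[N]$, let $\xi_{t,a}\in\mathbb R^{Nm}$ have entries $\pm m^{-1/2}$ on block $a$ and zeros elsewhere. All the signs are independent and uniform. For fixed $t$, the vectors $\xi_{t,a}$ are orthonormal, so $\bar\xi_t=N^{-1/2}\sum_a\xi_{t,a}$ is a unit vector.

Let $\sigma(y)=y/\sqrt{1+\|y\|^2}$ and $q_0=1$. For $t\in[J]$, put
$$q_t=\langle\bar\xi_t,\sigma(x_t)\rangle,\qquad S_t=\sum_{s>t}\psi(q_s),\qquad\omega_t=\alpha(q_{t-1})\,(1-\Gamma(S_t)).$$
With a universal constant $A$ chosen below, define
$$f(x)=\sum_t\Big[\sqrt{1+\|x_t\|^2}-A\phi(q_t)\Big],\qquad r_a(x)=-\sum_t\omega_t\,\langle\xi_{t,a},\sigma(x_t)\rangle .$$
Then
$$H(x)=\sum_t\sqrt{1+\|x_t\|^2}-W(q),\qquad W(q)=\sum_t\big[A\phi(q_t)+\omega_tq_t\big].$$
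Since $H(0)=J$ and $W\le(A+1)J$, property 2 holds.

**Derivatives.** The norm of a symmetric multilinear form is attained on the diagonal, so it suffices to differentiate along lines. Along a unit-speed line, $\sqrt{1+\|y\|^2}$ has the form $\sqrt{b^2+s^2}$ with $b\ge1$. Its derivatives of orders $1$ to $5$ are therefore universally bounded. Its gradient is $\sigma$, so the derivatives of $q_t$ and of $\langle\xi_{t,a},\sigma(x_t)\rangle$ up to order $4$ are universally bounded too.

Consider a sum of functions of distinct variables $x_t$. A derivative of order at least $2$ of the sum is bounded by the largest corresponding bound for the summands. This settles $f$, and the derivatives of orders $2$ to $4$ of $S_t$.

Since $\psi\ge0$ and $\psi''$ is bounded, we have $(\psi')^2\le C\psi$. Hence $\|\nabla S_t\|^2\le CS_t$. The function $1-\Gamma$ and all its derivatives vanish on $[1,\infty)$. So the derivatives of $\omega_t$ up to order $4$ are universally bounded.

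If $\omega_t$ or one of its derivatives is nonzero at a point, then $q_{t-1}>3/16$ and $S_t<1$ there. This cannot hold for both $t$ and some $t'\ge t+2$, because then $S_t\ge\psi(q_{t'-1})=1$. So at most two terms of $r_a$ contribute at any point. This proves property 1.

**Large gradients.** We show that
$$q_J<1/16\quad\Longrightarrow\quad\|\nabla H(x)\|\ge1/5.\tag9$$
Viewing $W$ as a function of $q$, we have
$$\partial_tW=A\phi'(q_t)+\omega_t+\sum_sq_s\,\partial_t\omega_s.$$
The last sum has at most two nonzero terms and is universally bounded. On $[1/8,1/4]$, the derivative $\phi'$ has a positive minimum. We fix $A$ so that $\partial_tW\ge1$ whenever $q_t\in[1/8,1/4]$.

Suppose instead that no $q_s$ lies in $[1/8,1/4]$. Then all the $\omega_s$ are locally constant. Let $t-1\ge0$ be the last index with $q_{t-1}>1/4$. Since $q_J<1/16$, we have $t\le J$. Moreover $q_s<1/8$ for all $s\ge t$, so $\omega_t=1$.

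In both cases, some $t$ satisfies $q_t\le1/4$ and $\partial_tW\ge1$. For this $t$, write $\sigma=\sigma(x_t)$ and $\rho=\partial_tW/\sqrt{1+\|x_t\|^2}$. Then
$$\nabla_{x_t}H=\sigma-\rho\,(\bar\xi_t-q_t\sigma),\qquad\|\bar\xi_t-q_t\sigma\|\le1 .$$
If $\rho<1/2$, then $\sqrt{1+\|x_t\|^2}>2$ and $\|\sigma\|>\sqrt3/2$. The norm of $\nabla_{x_t}H$ then exceeds $(\sqrt3-1)/2$. If $\rho\ge1/2$, then
$$-\langle\nabla_{x_t}H,\bar\xi_t\rangle\ge\tfrac12(1-q_t^2)-q_t\ge\tfrac7{32},$$
because $q_t\in[-1,1/4]$. This proves (9).

**Slow progress.** Fix the seed of the algorithm, and count its output as one more query. Divide the first $n_0J$ queries into $J$ phases of length $n_0$.

Consider a modified oracle. In phase $t$, it replaces $\phi(q_s)$, $\psi(q_s)$ and $\alpha(q_s)$ by $0$ for all $s\ge t$. Its answer to $(x,a)$ depends only on $\xi_{t,a}$ and on the vectors $\xi_{s,a'}$ with $s<t$. This answer is the true one whenever $q_s(x)<1/16$ for all $s\ge t$.

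Run the algorithm with the modified oracle, and take a query $x$ of phase $t$. Condition on all the vectors of the stages before $t$, and on the at most $n_0-1$ vectors of stage $t$ already requested in this phase. Then $x$ is determined, and all the other signs remain independent and uniform.

Fix $s\ge t$. By orthonormality, the conditioned vectors contribute at most $\sqrt{(n_0-1)/N}\le1/32$ to $q_s(x)$. The remainder is centered and has variance at most $1/m$. By Chebyshev's inequality,
$$\mathbb P\big(q_s(x)\ge1/16\big)\le1024/m.$$

Take a union bound over the at most $n_0J^2$ pairs made of a query and a stage. With probability at least $3/4$, none of these events occurs. The true and modified runs then coincide, and any output produced after fewer than $n_0J$ queries has $q_J<1/16$.

By Markov's inequality, the true run makes $n_0J$ or more queries with probability at most $1/4$. So (9) applies to the output with probability at least $1/2$. This proves property 3. ∎

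### B.2 Main proof

We now store the components $r_a$ near the solutions of the folds. One inner coordinate copies a hard function of $x$, a device also used by Kwon et al. (2024) for a single inner problem.

**Proposition B.2.** *There is $c_1\in(0,1]$, depending only on $(L,\mu,\Delta)$, such that*
$$\mathfrak C_\nu(n,K,\varepsilon)\ge c\,\lambda^\nu N^{1/2}\varepsilon^{-1}\qquad\text{for }\varepsilon=c_1\lambda^{2+2\nu}/N$$
*in each of the following cases:*

- *(i) $N$ is an integer with $1\le N\le n(K-1)$, and $0<\lambda\le1/K$;*
- *(ii) $N=n$, and either $\lambda=1$, or $\nu=0$ and $0<\lambda\le n^{1/4}$.*

*Proof.* Apply Lemma B.1 with $J=\lceil N^{1/2}\lambda^{-2-\nu}\rceil$. In all cases, $J\le2N^{1/2}\lambda^{-2-\nu}$. Let $\bar\mu=(\mu+L)/2$, and let $c_0>0$ be small in terms of $(L,\mu,\Delta)$.

We use the following fact. A map that is bounded by $C\lambda^\nu$ and is $C\lambda^{\nu-1}$-Lipschitz is $\nu$-Hölder with constant $2C$. To see this, treat distances below and above $\lambda$ separately.

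**The instance in case (i).** There are $n(K-1)$ pairs $(i,k)$ with $i\notin I_k$. Give each pair a label $a(i,k)\in\{0,\dots,N\}$, using every nonzero label exactly $\lfloor n(K-1)/N\rfloor$ times. Set $r_0=0$. The fraction $\varpi$ of pairs with a nonzero label lies in $[1/2,1]$.

Let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^{K+1}$. Define
$$o_k=\frac\tau2\sum_{l\in[K]\setminus\{k\}}\mathbf e_l,\qquad\chi(y)=\langle\mathbf e_0,y\rangle\Big[1-\Gamma\Big(\frac{64\|y\|^2-1}3\Big)\Big].$$
The function $\chi$ equals $\langle\mathbf e_0,y\rangle$ for $\|y\|\le1/8$ and vanishes for $\|y\|\ge1/4$. Its derivatives up to order $4$ are universally bounded. Set
$$
\begin{aligned}
G_i(z,x)&=\frac{\bar\mu}2\big\|z-\tfrac12\mathbf e_{k(i)}\big\|^2-\bar\mu c_0\lambda^{3+\nu}\sum_{k\ne k(i)}\chi\Big(\frac{z-o_k}\lambda\Big)\,r_{a(i,k)}\Big(\frac x\lambda\Big),\\
F_j(z,x)&=L\langle\mathbf e_0,z\rangle+Lc_0\varpi\lambda^{2+\nu}N^{-1/2}f(x/\lambda).
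\end{aligned}
$$

**Regularity.** The points $o_k$ are at mutual distance $\tau/\sqrt2>\lambda/2$. So the closed balls of radius $\lambda/4$ around them are disjoint.

By Lemma B.1, the derivative of order $l\le4$ of the nonquadratic part of $G_i$ is bounded by $Cc_0\lambda^{3+\nu-l}$. The derivatives of order $l=2,3$ of $F_j$ are bounded by $Cc_0\lambda^{2+\nu-l}$. For small $c_0$, these bounds give the required smoothness, strong convexity and Hölder conditions. We also have $\|\nabla_1F_j\|=L$ and
$$\|\nabla_1G_i-\nabla_1G_j\|\le\frac{\bar\mu}{\sqrt2}+Cc_0\le L,\qquad\|\nabla_1G(0,0)\|\le\frac{\bar\mu}2+Cc_0\le L .$$

**The value function.** Let $\bar r_k$ be the mean of $r_{a(i,k)}$ over $i\notin I_k$. For $\|z-o_k\|<\lambda/8$,
$$G^k(z,x)=\frac{\bar\mu}2\|z-o_k\|^2-\bar\mu c_0\lambda^{2+\nu}\,\bar r_k(x/\lambda)\,\langle\mathbf e_0,z\rangle+\text{const}.$$
Since $\bar r_k$ is bounded and $c_0$ is small, the point $o_k+c_0\lambda^{2+\nu}\bar r_k(x/\lambda)\,\mathbf e_0$ lies in this open ball. It is a critical point of the strongly convex function $G^k(\cdot,x)$, so it equals $z_k^*(x)$.

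The labelling gives $\frac1K\sum_k\bar r_k=\frac\varpi N\sum_{a=1}^Nr_a$. Consequently,
$$h(x)=Lc_0\varpi\lambda^{2+\nu}N^{-1/2}H(x/\lambda).\tag{10}$$

**The instance in case (ii).** Take
$$G_i(z,x)=\frac{\bar\mu}2\|z\|^2,\qquad F_j(z,x)=Lc_0\lambda^{2+\nu}\big(n^{-1/2}f+r_j\big)(x/\lambda).$$
Here $\lambda^\nu=1$, so the regularity conditions follow in the same way. Equation (10) holds with $\varpi=1$.

**Reduction.** By (10) and the choice of $J$, we have $h(0)-\inf h\le Cc_0\le\Delta$. So the instances belong to $\mathcal C_\nu$.

Each call to (4) can be answered with one query of Lemma B.1. In case (i), this holds because $z$ lies in at most one of the disjoint balls.

An algorithm that makes at most $NJ/4096$ calls in expectation on every instance therefore satisfies
$$\mathbb E\|\nabla h(\hat x)\|^2\ge\frac{L^2c_0^2\,\lambda^{2+2\nu}}{200\,N}$$
on average over the instances, and hence on one of them. With $c_1=\min\{1,L^2c_0^2/400\}$, the right side exceeds $\varepsilon$. Finally,
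$$NJ\ge N^{3/2}\lambda^{-2-\nu}=c_1\lambda^\nu N^{1/2}\varepsilon^{-1}.\qquad∎$$

*Proof of Theorem 2.* The upper bounds follow from Corollary 3.5, since $n\le n^{1/2}\varepsilon^{-1}$ when $\varepsilon\le n^{-1/2}$.

For (a), case (ii) with $\lambda=(n\varepsilon/c_1)^{1/2}\le n^{1/4}$ gives $\Omega(n^{1/2}\varepsilon^{-1})$. If $K^2\varepsilon>c_1$, the other term in (a) is $\mathcal O(\varepsilon^{-1})$ and we are done. Otherwise, use case (i) with
$$N=\min\big\{n(K-1),\ \lfloor c_1/(K^2\varepsilon)\rfloor\big\},\qquad\lambda=(N\varepsilon/c_1)^{1/2}\le1/K .$$
This gives $\Omega(\varepsilon^{-1}\min\{(nK)^{1/2},K^{-1}\varepsilon^{-1/2}\})$. The larger of the two bounds is at least half their sum.

For (b) with $\nu<\frac12$, use case (i) with $N=n(K-1)$ and $\lambda=1/K$. For $\nu\ge\frac12$, use case (ii) with $\lambda=1$. In both cases $\varepsilon\le1/n$, and $\lambda^\nu N^{1/2}$ has the claimed order. ∎

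**Remark B.3.** The bound on $\|\nabla_1G_i-\nabla_1G_j\|$ is needed for the $K$-free rate. In case (i), replace each $\mathbf e_l$ with $l\ge1$ by $K(\mathbf e_l-\frac1K\sum_{k=1}^K\mathbf e_k)$, both in $G_i$ and in $o_k$. The points $o_k$ are then at distance at least $1/\sqrt2$, so the construction works with $\lambda=1$. All the other conditions of $\mathcal C_1$ still hold. Taking $N=n(K-1)$ gives the lower bound $\Omega((nK)^{1/2}\varepsilon^{-1})$ at $\varepsilon=c_1/N$.
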